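# Zero-Inflated Gaussian EDAs Reach Sparse Optima at the Minimax Rate Without Thresholds or Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Faust, Nitzsche and Becker proposed zero-inflated Gaussian (ZIG) sampling laws for estimation-of-distribution algorithms (EDAs). They argued from experiments that selection and refitting suffice for sparse black-box optimization, and left convergence and sample efficiency open. We prove both for a ZIG-EDA with independent coordinates, a sparse initial law and smoothed refitting.

The algorithm has a finite population, sees only the ranks of noisy evaluations, and uses no zeroing threshold or sparsity penalty. It nevertheless satisfies an $\ell_0$-penalized oracle inequality in every generation. This holds for every smooth convex objective with restricted strong convexity, at any fixed condition number and without separability.

If the optimum has $k$ nonzero entries out of $d$, then $n$ evaluations give error $\widetilde O(\sqrt{kd/n})$, with $\widetilde O(k)$ active parameters per candidate on average. We show that no algorithm improves this rate beyond logarithmic factors. Rotation-equivariant algorithms, including the dense Gaussian EDA, have worst-case error $\Omega(d/\sqrt n)$ even when $k=1$.

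## 1 Introduction

Sparse optimizers usually contain a step that creates the sparsity, such as truncation, a penalty or an outer search over supports. Faust et al. (2026) suggested that an EDA needs no such step in its search operators. Its sampling law can place an atom at zero in each coordinate and leave the weight of that atom to selection.

Their evidence comes from a control benchmark whose fitness includes a penalty per active parameter. They list the absence of convergence and sample-efficiency results as a limitation, noting that existing EDA theory does not reach high-dimensional, non-separable, noisy problems.

There are two evident ways for the method to fail. A necessary parameter is rarely sampled at first, so it may be lost before its value is learned. Conversely, an unnecessary parameter can compensate for errors in other parameters, so selection may make the population dense. We show that small learning rates and a sufficiently large population prevent both failures, at an essentially optimal cost in evaluations.

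**Contributions.**

- We prove that the ZIG-EDA approximately minimizes an $\ell_0$-penalized objective at every generation, although selection never sees a penalty (Theorem 4.1).
- We determine the minimax rate for noisy optimization of smooth, strongly convex functions with a $k$-sparse minimizer. Up to logarithms it is $\sqrt{kd/n}$, and the ZIG-EDA attains it when its initial activation probability is of order $k/d$. Without knowledge of $k$, it attains $k\sqrt{d/n}$ (Corollary 4.2 and Theorem 4.3).
- We separate zero-inflated from dense sampling. Accuracy $\epsilon$ costs $\widetilde O(kd/\epsilon^2)$ evaluations for the ZIG-EDA and $\Omega(d^2/\epsilon^2)$ for every rotation-equivariant algorithm.

To our knowledge, this is the first convergence guarantee for a ZIG-EDA, and the minimax rate for this class had not been established for any algorithm.

**Organization.** Section 2 discusses earlier work, and Section 3 specifies the algorithm. Section 4 states the results. Section 5 derives the main theorem from four properties of the search dynamics, and Section 6 concludes. Appendices A and B prove those properties, and Appendix C proves the lower bounds.

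## 2 Background and Related Work

### 2.1 Estimation-of-distribution algorithms

Finite-population EDA theory mostly concerns benchmark functions on bit strings (Krejca and Witt, 2020). It shows that sufficiently small updates tolerate noise (Friedrich et al., 2017) and suppress genetic drift (Doerr and Zheng, 2020). Our population requirement follows the same principle. We also use the natural-gradient view of refitting (Ollivier et al., 2017). Malo et al. (2026) transfer mean-field convergence to finite populations, given an algorithm-specific approximation bound.

For mixed search spaces, Akimoto et al. (2025) identify the masking of continuous variables by binary ones as a source of difficulty. Hamano et al. (2026) analyze evolution strategies after the integer variables have been optimized. Kötzing and Sander (2026) analyze a bi-level method. Our analysis follows masks and values together from initialization.

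### 2.2 Sparse black-box optimization

With independently noisy evaluations, the minimax error for smooth, strongly convex objectives is of order $d/\sqrt n$ (Shamir, 2013; Akhavan et al., 2020). Wang et al. (2018) and Balasubramanian and Ghadimi (2018) improve the dependence on $d$ through sparsity assumptions on the function or its gradients. The hard-thresholding method of de Vazelhes et al. (2022) avoids those assumptions, but takes finite differences under a shared noise realization. We allow dense gradients and independent noise.

The analogous regret rate $\sqrt{kdn}$ is known for sparse linear bandits (Lattimore and Szepesvári, 2020, Chapters 23–24). Our lower bound combines the block construction used there with a localized perturbation of a quadratic, in the spirit of Shamir (2013).

### 2.3 Zero-inflated models and implicit sparsity

Products of ZIG laws form an exponential family (Spence, 2020), and we work with its standardized sufficient statistics. Sparsity induced by a small initialization is known for reparameterized gradient descent under restricted isometry (Vaškevičius et al., 2019). Our trade-off between accuracy and support size resembles that of greedy selection (Shalev-Shwartz et al., 2010). Both use gradients.

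Two of our estimates are finite-population relatives of classical facts about selection: Fisher's (1930) fundamental theorem and Price's (1970) covariance equation.

## 3 The Zero-Inflated Gaussian EDA

### 3.1 Objective and noise

Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero entries. Fix a rational selection ratio $\nu\in(0,1)$.

**(F)** The objective $f\in C^2(\mathbb R^d)$ satisfies $0\preceq\nabla^2f\preceq L\,\mathrm{Id}$. It has a minimizer $x^\star$ with $\|x^\star\|\le R$ and $\|x^\star\|_0\le k$. For some $\alpha>0$,
$$y^\top\nabla^2f(x)\,y\ge\alpha\|y\|^2\qquad\text{for all }x\text{ and all }y\text{ with }\|y\|_0\le m.$$

For $m\ge d$ this is ordinary strong convexity. For smaller $m$, the minimizers may form an affine subspace, as in underdetermined least squares.

**(G)** An evaluation returns $f(x)$ plus independent noise with distribution function $G$. The first three derivatives of $G$ are bounded and continuous. At the $\nu$-quantile $y_\nu$ of $G$,
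$$G'(y_\nu)>0,\qquad(\log G)''(y_\nu)\le0.$$

Gaussian and logistic noise of any scale satisfy (G) for every $\nu$. Cauchy noise satisfies it for $\nu=1/2$, so no moments are needed. If evaluations are exact, the optimizer can add Gaussian noise itself.

### 3.2 Algorithm

The sampling law is
$$q=\bigotimes_{i=1}^d\big[(1-p_i)\,\delta_0+p_i\,\mathcal N(\mu_i,\sigma_i^2)\big].$$
This is the model of Faust et al. with identity latent correlation matrix. We use their marginal estimators and smooth the updates, as is customary in the cross-entropy method (Rubinstein and Kroese, 2004).

**Algorithm 1 (ZIG-EDA).** The inputs are a population size $N$ with $K=\nu N$ an integer, a number of generations $T$, an initial expected support size $s$, and a number $\Lambda$. Set
$$\gamma=\Lambda^{-1},\qquad\eta=\Lambda^{-5},\qquad p_i=s/d,\qquad\mu_i=0,\qquad\sigma_i^2=\Lambda^{-19}/s.$$
Repeat the following $T$ times.

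1. Sample $N$ candidates from $q$ and evaluate each once. The $K$ candidates with the smallest observed values are the elites.
2. Let $\hat p_i$ be the fraction of elites with a nonzero $i$th entry. Let $\hat\mu_i$ and $\hat\sigma_i^2$ be the mean and variance of the empirical distribution of these entries. If there are none, use the current $\mu_i$ and $\sigma_i^2$.
3. Update
$$1-p_i\leftarrow(1-p_i)^{1-\eta}(1-\hat p_i)^\eta,\qquad\mu_i\leftarrow\hat\mu_i,\qquad\sigma_i^2\leftarrow(1-\gamma)\sigma_i^2+\gamma\hat\sigma_i^2.$$

Let $q_t$ denote the law after $t$ generations, and put $\theta_t=t+\Lambda^{20}s$.

## 4 Convergence and Optimality

**Theorem 4.1 (Oracle inequality).** There is a constant $C_0=C_0(\alpha,L,R,G,\nu)$ with the following property. Assume (F), (G) and
$$1\le s\le\min(T,d/2),\qquad\Lambda\ge C_0\log(NT),\qquad N\ge\Lambda^{40}dT/s,\qquad m\ge\Lambda^{22}(k+s).$$
Then, with probability at least $1-1/(\Lambda d)$, simultaneously for all $0\le t\le T$,
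$$\boxed{\ \mathbb E_{X\sim q_t}\Big[f(X)+\frac{\|X\|_0}{\theta_t}\Big]\le\inf_{x\in\mathbb R^d}\Big[f(x)+\Lambda^{21}\,\frac{\|x\|_0+s}{\theta_t}\Big].\ }\tag{1}$$
On the same event, $p_i=1$ at generation $t$ for every $i$ with $(x_i^\star)^2\ge\Lambda^{22}(k+s)/\theta_t$.

Taking $x=x^\star$ bounds the expected excess objective by $\Lambda^{21}(k+s)/t$. It also bounds the expected number of active parameters by $\Lambda^{21}(k+s)$ throughout the run.

For a strongly convex objective we may take $k=d$. Then (1) requires no exact sparsity and compares the algorithm with all sparse approximations at once. The choice $\Lambda=\log^2n$, where $n$ is the evaluation budget, meets the condition on $\Lambda$ for all large $n$ without knowledge of $\alpha,L,R$ or $G$.

**Corollary 4.2 (Sample efficiency).** Assume (F) and (G) with $m\ge\Lambda^{22}(k+s)$ and $1\le s\le d/2$. Let $\Lambda\ge C_0\log n$ and $n\ge C\Lambda^{40}ds$, for a suitable $C=C(\nu)$. One can choose $N,T$ with $NT\le n$ so that, with probability at least $1-1/(\Lambda d)$,
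$$\mathbb E_{q_T}f(X)-f(x^\star)\le\Lambda^{42}(k+s)\sqrt{\frac d{sn}}.$$
The same bound holds for the point $\mathbb E_{q_T}X$.

*Proof.* Take $T=\lfloor c\sqrt{ns/(\Lambda^{40}d)}\rfloor$ with $c=c(\nu)$ small, and take the smallest admissible $N$. Then $T\ge s$ and $NT\le n$. Apply (1) and Jensen's inequality. ∎

The choice $s\asymp k$ gives $\widetilde O(\sqrt{kd/n})$, and $s=1$ gives $\widetilde O(k\sqrt{d/n})$.

For the converse, let $\mathcal F_k$ be the class (F) with $\alpha=1/2$, $L=2$, $R=1$ and $m=d$. Call an algorithm *rotation-equivariant* if, for every orthogonal matrix $O$, its output on $f\circ O$ is distributed as $O^{-1}$ times its output on $f$. A full-covariance Gaussian EDA with a centered isotropic initial law has this property.

**Theorem 4.3 (Lower bounds).** Let the noise be standard Gaussian, $1\le k\le d$ and $n\ge kd$. There is an absolute constant $c>0$ such that, for every algorithm that observes $n$ adaptively chosen evaluations and returns $\hat x$, some $f\in\mathcal F_k$ satisfies
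$$\Pr\big(f(\hat x)-\min f\ge c\sqrt{kd/n}\big)\ge\tfrac1{64}.$$
If the algorithm is rotation-equivariant and $n\ge d^2$, the same holds with error $cd/\sqrt n$ for some $f\in\mathcal F_1$.

In particular, learning the latent correlations cannot improve the worst-case dependence on $k,d,n$ beyond logarithms.

## 5 Analysis of the Search Dynamics

### 5.1 Scales and regular laws

Normalize $f(x^\star)=0$. Constants $c,C$ and implied constants depend only on $\alpha,L,R,G,\nu$. We write $o(1)$ for a quantity bounded in absolute value by $C/\Lambda$. The constant $C_0$ is chosen last. Put
$$v_t=\Lambda/\theta_t,\qquad\omega_t^2=\Lambda^6v_t,\qquad\varepsilon=s/d,\qquad\delta=\Lambda/\sqrt{K\varepsilon}.$$
We omit indices when they are clear. Since $\theta_T\le2\Lambda^{20}T$ and $\sum_{t<T}1/\theta_t\le\Lambda$,
$$\begin{gathered}\omega\le\Lambda^{-13/2},\qquad\delta^2\le C\Lambda^{-19}v,\qquad T\delta^2\le C\Lambda^{-38},\\
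\sum_{t<T}v\le\Lambda^2,\qquad\sum_{t<T}\theta v^2\le\Lambda^3,\qquad\sum_{t<T}\omega^2\le\Lambda^8,\qquad\sum_{t<T}\theta\omega^4\le\Lambda^{15}.\end{gathered}\tag{2}$$

Write $F=\mathbb E_qf$, $P=\sum_ip_i$, $u_i=1-p_i$ and $z_i=\mu_i/\sigma_i$. A coordinate is *fixed* if $u_i=0$ and *open* otherwise. By the update rule, fixed coordinates stay fixed, and open coordinates satisfy $u_i\ge1/K$.

Call $q_t$ *regular* if the following hold, with the constant $A$ specified in Appendix A.3:

- **(R1)** $v_t/A\le\sigma_i^2\le Av_t$ for every $i$.
- **(R2)** $p_i\ge\varepsilon/2$ and $z_i^2\le\Lambda^6$ for every open $i$.
- **(R3)** $F_t\le f(0)+1$ and $P_t\le\Lambda^{21}(k+s)$.

### 5.2 The response to selection

Let $\tau$ be the $(K+1)$st smallest observed value in a generation. Conditionally on the past and on $\tau$, the elites, listed in sampling order, are independent. Their common density with respect to $q$ is
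$$w(x)=\frac{G(\tau-f(x))}{\mathbb E_qG(\tau-f)}.$$

With $I_i=\mathbf 1\{X_i\ne0\}$ and $\xi_i=(X_i-\mu_i)/\sigma_i$, the functions
$$\chi_{i0}=\frac{I_i-p_i}{\sqrt{p_iu_i}},\qquad\chi_{i1}=\frac{I_i\xi_i}{\sqrt{p_i}},\qquad\chi_{i2}=\frac{I_i(\xi_i^2-1)}{\sqrt{2p_i}}$$
are orthonormal in $L^2(q)$. We omit $\chi_{i0}$ when $i$ is fixed. Put $w_{ia}=\mathbb E_q[w\chi_{ia}]$ and $(\eta_0,\eta_1,\eta_2)=(\eta,1,\gamma)$, and define
$$D=\sum_{i,a}\eta_aw_{ia}^2,\qquad H_t=\sum_{r<t}\theta_rD_r.$$
The quantity $H_t$ measures the accumulated response to selection.

**Proposition 5.1.** With probability at least $1-1/(\Lambda d)$, the following hold for every $1\le t\le T$ such that $q_0,\dots,q_{t-1}$ are regular.

**(a) Stability.** The law $q_t$ satisfies (R1) and (R2).

**(b) Support growth.** $P_t\le C(s+\Lambda^{-4}H_t)$.

**(c) Descent.** $\sum_{r<t}\theta_{r+1}(F_{r+1}-F_r)\le-cH_t+C\Lambda^{15}s$.

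**(d) Comparison.** For every $x$ with $\|x\|_0\le k$,
$$\sum_{r<t}\big(F_r-f(x)\big)\le\frac{CH_t}\Lambda+C\Lambda^{14}(s+\|x\|_0)+\frac{\alpha\theta_0}{16}\|x\|^2.$$

Parts (b) and (c) explain the implicit penalty. Activating many coordinates requires a large response to selection. A large response must lower the objective, and the objective cannot fall below its minimum.

### 5.3 Proof of Theorem 4.1

The initial law has mean zero, so $0\le F_0-f(0)\le L\Lambda^{-19}/2$. It is therefore regular and satisfies (1).

Work on the event of Proposition 5.1, and suppose that $q_0,\dots,q_{t-1}$ are regular. Summation by parts gives
$$\theta_t(F_t-f(x))=\theta_0(F_0-f(x))+\sum_{r<t}(F_r-f(x))+\sum_{r<t}\theta_{r+1}(F_{r+1}-F_r).$$
Insert (c) and (d), and add (b). The total coefficient of $H_t$ is negative for large $\Lambda$. Hence, for $\|x\|_0\le k$,
$$\theta_t(F_t-f(x))+P_t\le\theta_0\Big(F_0-f(x)+\frac\alpha{16}\|x\|^2\Big)+C\Lambda^{15}(s+\|x\|_0).\tag{3}$$

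Taking $x=0$ gives $F_t\le f(0)+o(1)$. For general $k$-sparse $x$, assumption (F) gives
$$f(x)\ge\tfrac\alpha2\|x-x^\star\|^2\ge\tfrac\alpha4\|x\|^2-\tfrac\alpha2R^2.$$
The first term on the right of (3) is thus at most $C\Lambda^{20}s$, which proves (1) for such $x$. A vector with more than $k$ nonzero entries gives a larger right side in (1) than $x^\star$ does.

Taking $x=x^\star$ now gives the bound on $P_t$ in (R3). Together with (a), this shows that $q_t$ is regular and completes the induction.

Finally, for an open coordinate, (A.1) and (A.2) below give
$$\tfrac12(x_i^\star)^2-C\omega_t^2\le\mathbb E_{q_t}\|X-x^\star\|^2\le4F_t/\alpha.$$
Combined with (1), this proves the last assertion. ∎

## 6 Conclusion

Sampling, ranking and smoothed refitting of a zero-inflated Gaussian suffice for sparse noisy optimization at the minimax rate, up to logarithms. The explicit penalty used in the experiments of Faust et al. is unnecessary on this class of objectives.

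**Limitations.** Algorithm 1 is not the exact implementation of Faust et al. It has no latent correlations or archive, it smooths its updates, and it starts from a sparse law. We do not show that a dense initial law becomes sparse. The optimal rate uses the order of magnitude of $k$ to choose $s$ and $N$. The logarithmic exponents are unoptimized and far too large to guide practical parameter choices.

**Future work.** It remains open whether an adaptive population size attains $\sqrt{kd/n}$ for all $k$ at once. Another question is whether learned correlations improve the dependence on the condition number.

## Appendix A: Estimates for One Generation

### A.1 Notation and cited inequalities

Throughout this appendix, $q$ is regular and $X\sim q$. A superscript $+$ denotes the next generation. For scalar random variables, $\|\cdot\|_j$ is the $L^j$ norm.

Besides the Hoeffding, Bernstein and Gaussian Poincaré inequalities, we use three results.

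- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.
- **Dubins and Savage (1965).** Let $M_j$ be a martingale starting at $0$, and let $V_j$ be the sum of the conditional variances of its first $j$ increments. For $a,b>0$,
$$\Pr(\exists j:\ M_j\ge a+bV_j)\le1/(1+ab).$$
- **Boucheron et al. (2005).** Let $Z$ be a function of independent variables, and let $Z^{(i)}$ result from resampling the $i$th one. Then, with an absolute constant $C$,
$$\|Z-\mathbb EZ\|_4^2\le C\Big\|\sum_i(Z-Z^{(i)})^2\Big\|_2.$$

In each generation we reveal $\tau$ first and then the elites one at a time. All martingales are frozen during a generation in which $q$ is not regular or the threshold estimate of A.3 fails.

### A.2 The spread of a regular law

**Convexity.** Let $\|x\|_0\le k$. By Markov's inequality, conditionally on any single coordinate of $X$, we have $\|X-x\|_0\le2P+k+1\le m$ with probability at least $1/2$. Apply restricted strong convexity when $\|X-x\|_0\le m$, and convexity otherwise. This gives
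$$F-f(x)+\tfrac\alpha4\mathbb E\|X-x\|^2\le\mathbb E\langle\nabla f(X),X-x\rangle,\qquad\mathbb E\|X-x^\star\|^2\le4F/\alpha.\tag{A.1}$$

**Moments.** Put $x_i^\circ=\mu_i$ for fixed coordinates and $x_i^\circ=0$ for open ones. By (A.1), $\mathbb E\|X\|^2\le C$. With (R1) and (R2), this yields
$$|\mu_i|\le C,\qquad|\mu_i-x_i^\circ|\le C\omega,\qquad\mathbb E(X_i-x_i^\circ)^2\le Cp_i\omega^2,\qquad Pv\le C.\tag{A.2}$$
Since $\mathbb EX_i^{2j}\le C\,\mathbb EX_i^2$ for $1\le j\le4$, independence also gives $\mathbb E\|X\|^8\le C$. Consequently $\mathbb E\|\nabla f(X)\|^8\le C$.

**Fluctuations.** We claim that
$$\|f(X)-F\|_4\le C\omega,\qquad\operatorname{Var}\partial_if(X)\le C\omega.\tag{A.3}$$
Let $X'$ be an independent copy and put $M=\max_i|X_i-X_i'|$. Then $\|M\|_8\le C(\omega+\sqrt{v\log d})\le C\omega$. If $X^{(i)}$ is $X$ with $X_i$ replaced by $X_i'$, smoothness gives
$$\sum_i\big(f(X)-f(X^{(i)})\big)^2\le CM^2\big(\|\nabla f(X)\|^2+\|X-X'\|^2\big).$$
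The right side has $L^2$ norm at most $C\omega^2$. The inequality of Boucheron et al. proves the first claim.

The same argument applies to $f(X+\sqrt\omega\,\mathbf e_i)$. The second claim then follows from
$$\partial_if(X)=\omega^{-1/2}\big[f(X+\sqrt\omega\,\mathbf e_i)-f(X)\big]+O(\sqrt\omega).$$

### A.3 The elite distribution

**The threshold.** The quantity $\mathbb E_qG(\tau-f)$ is distributed as the $(K+1)$st of $N$ uniform order statistics. It lies within $\omega$ of $\nu$, except with probability $2e^{-\Lambda}$. On this event, (G) and (A.3) give $\tau=F+y_\nu+O(\omega)$.

Put $\beta=G'(y_\nu)/\nu$. Taylor expansion gives
$$0\le w\le C,\qquad\|w-1+\beta(f-F)\|_2\le C\omega^2.\tag{A.4}$$

Define
$$f_{ia}=\mathbb E[f\chi_{ia}],\qquad g_i=\mathbb E[\partial_if\mid I_i=1],\qquad\Gamma=\sum_ip_ig_i^2.$$
Gaussian integration by parts gives $f_{i1}=\sqrt{p_i}\,\sigma_ig_i$. By Bessel's inequality, $\sum_{i,a}(w_{ia}+\beta f_{ia})^2\le C\omega^4$. Therefore
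$$D\le C\omega^2,\qquad\sum_{i,a}\eta_af_{ia}w_{ia}\le-cD+C\omega^4,\qquad v\Gamma+\sum_{i,a}\eta_af_{ia}^2\le C(D+\omega^4).\tag{A.5}$$

**One coordinate.** Fix $i$. Let $W(y)$ be the expectation of $w(X)$ after replacing $X_i$ by an independent $\mathcal N(y,\sigma_i^2)$ variable. Let $W^0$ be the expectation after replacing $X_i$ by zero. Put $\bar g=\mathbb E\,\partial_if(X)$.

For $y$ between $x_i^\circ$ and $\mu_i$, the replacement changes $f$ and $\partial_if$ by $O(\omega)$ in $L^4$. Differentiating under the expectation and using (A.3), we obtain
$$W=1+O(\omega),\qquad W'=-\beta\bar g+O(\omega),\qquad W''=\frac{G''(y_\nu)}\nu\,\bar g^2-\beta\lambda+O(\omega).$$
Here $\lambda\in[\alpha,L]$ is an average of $\partial_{ii}f$. Hence
$$(\log W)'=-\beta\bar g+O(\omega),\qquad-(\log W)''=\beta\lambda-(\log G)''(y_\nu)\,\bar g^2+O(\omega)\in[c_1,C_1].\tag{A.6}$$
Since $\bar g^2\le2LF\le2L(f(0)+1)$, the positive constants $c_1,C_1$ can be chosen independently of $A$, provided $\Lambda$ is large. We set $A=2\max(1,C_1,1/c_1)$.

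The expectation of $w(X)$ with $X_i$ set to $y$ has second derivative $O(1+y^2)$. Thus $|W(0)-W^0|\le Cv$. For an open coordinate, (A.6) now implies
$$\log W^0-\log W(\mu_i)+\mu_i(\log W)'(\mu_i)\le-\tfrac{c_1}2\mu_i^2+Cv.\tag{A.7}$$
From now on, $W$ and its derivatives are evaluated at $\mu_i$.

### A.4 Sampling errors

**Empirical statistics.** Let $X^1,\dots,X^K$ be the elites. Under their law, each $\chi_{ia}$ satisfies Bernstein's moment condition with variance $C$ and scale $C\sqrt K$. This uses $w\le C$, $p_i\ge1/K$, and $u_i\ge1/K$ for open coordinates. Except with probability $CdKe^{-\Lambda}$,
$$\Big|\frac1K\sum_{j\le J}\big(\chi_{ia}(X^j)-w_{ia}\big)\Big|\le\frac{C\Lambda}{\sqrt K}\qquad\text{for all }i,a\text{ and }J\le K.\tag{A.8}$$

For one coordinate, define $\mathbf a=(a_0,a_1,a_2)$ by
$$a_0=\frac{\hat p}p-1,\qquad a_1=\frac1{Kp}\sum_jI^j\xi^j,\qquad a_2=\frac1{Kp}\sum_jI^j\big((\xi^j)^2-1\big).$$
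Its conditional mean is $\bar{\mathbf a}=(W-1,\sigma W',\sigma^2W'')$. We have $\|\bar{\mathbf a}\|\le C\omega$ and $p\|\bar{\mathbf a}\|^2\le2\sum_aw_{ia}^2$. On (A.8), also $\|\mathbf a-\bar{\mathbf a}\|\le C\delta$.

The symbol $\mathfrak m$ denotes a linear combination of the entries of $\mathbf a-\bar{\mathbf a}$ whose coefficients are bounded by $C$ and determined before the elites are revealed. We also allow predictable convex combinations over coordinates. Its value may change between occurrences. On (A.8), Taylor expansion about $\bar{\mathbf a}$ gives
$$\begin{aligned}a_0&=W-1+\mathfrak m,\\
b_1&:=\frac{\hat\mu-\mu}\sigma=\frac{a_1}{1+a_0}=\sigma(\log W)'+\mathfrak m+O(\delta^2),\\
b_2&:=\frac{\hat\sigma^2}{\sigma^2}-1=\frac{a_2}{1+a_0}-b_1^2=\sigma^2(\log W)''+\mathfrak m+O(\delta^2).\end{aligned}\tag{A.9}$$

**Accumulated noise.** Conditionally, $\mathbb Ee^{\lambda\mathfrak m}\le e^{C\lambda^2/(K\varepsilon)}$ for $|\lambda|\le cK\varepsilon$. This is Bernstein's bound, and Jensen's inequality extends it to convex combinations.

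Apply Ville's inequality with $\lambda=\pm\sqrt{K\varepsilon/T}$. Any given sequence of such terms then satisfies, except with probability $2e^{-\Lambda}$,
$$\max_{t\le T}\Big|\sum_{r<t}\mathfrak m_r\Big|\le2\sqrt T\,\delta\le C\Lambda^{-19}.\tag{A.10}$$

## Appendix B: Proof of Proposition 5.1

We use the threshold estimate and (A.8) in every generation, (A.10) for $O(dT)$ sequences, and Ville's inequality once more per coordinate. Since $d\le N$, these fail with total probability at most $C(NT)^2e^{-\Lambda}$.

One application of the Dubins–Savage inequality in B.3 fails with probability at most $1/(\Lambda^{19}d)$. The sum is at most $1/(\Lambda d)$. We work outside these exceptional events.

### B.1 Stability

**Variances.** By (A.9),
$$\frac1{(\sigma^+)^2}-\frac1{\sigma^2}=-\gamma(\log W)''+\frac{\mathfrak m}{\sigma^2}+O(v+\delta^2/v).$$
For $r<t$ we have $\sigma_r^{-2}\le A/v_t$. By (2) and (A.10), the last two terms sum to $o(1)/v_t$. Since $1/v_t=1/v_0+\gamma t$, (A.6) and the choice of $A$ prove (R1).

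**Activation probabilities.** Suppose the coordinate is open at time $t$. We show that
$$J=\log(u/p)+\eta z^2/2$$
has increased by at most $o(1)$.

First, $\log(u^+/u)=\eta\log((1-\hat p)/u)$, and $(1-\hat p)/(uW^0)$ has conditional mean one. Ville's inequality for the product of these ratios, stopped at fixation, gives
$$\log(u_t/u_0)\le\eta\Lambda+\eta\sum_{r<t}\log W_r^0.$$

Second, the arithmetic–geometric mean inequality gives $p^+\ge p(1+\eta a_0)$. Since $W-1\ge\log W$,
$$\log(p^+/p)\ge\eta\log W+\eta\mathfrak m-C\eta^2\omega^2.$$

Third, $z^+=(z+b_1)/\sqrt{1+\gamma b_2}$. Using $z^2\le\Lambda^6$ and $\Lambda^6\delta^2\le v$,
$$\begin{aligned}\tfrac12\big((z^+)^2-z^2\big)&=zb_1-\tfrac12\gamma b_2z^2+O(b_1^2+\gamma^2b_2^2z^2)\\&=\mu(\log W)'+\Lambda^6\mathfrak m+O(\gamma\mu^2+v).\end{aligned}$$

Combining these estimates with (A.7), (A.10) and (2) gives
$$J_t-J_0\le o(1)+\eta\sum_{r<t}\big[(C\gamma-c_1/2)\mu_r^2+Cv_r\big]\le o(1).$$
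Thus $(u_t/p_t)e^{\eta z_t^2/2}\le2(1-\varepsilon)/\varepsilon$, which implies $p_t\ge\varepsilon/2$. Since $u_t\ge1/K$, it also implies $z_t^2\le2\Lambda^5\log(2Kd)\le\Lambda^6$. This proves (a). ∎

### B.2 Support growth

For $y\ge0$, Taylor's formula with integral remainder gives $0\le1+\eta(y-1)-y^\eta\le(y-1)^2$. Apply this with $y=(1-\hat p_i)/u_i$. For open coordinates, (A.8) yields
$$p_i^+=p_i+\eta(\hat p_i-p_i)+\pi_i,\qquad0\le\pi_i\le\frac{(\hat p_i-p_i)^2}{u_i}\le p_i(2w_{i0}^2+C\delta^2).\tag{B.1}$$

Also $\hat p_i-p_i=\sqrt{p_iu_i}\,w_{i0}+p_i\mathfrak m$. Sum over $i$ and apply Cauchy–Schwarz:
$$\begin{aligned}P^+&\le P(1+\mathfrak m+C\delta^2)+\sqrt{\eta PD}+2D/\eta\\&\le P\Big(1+\mathfrak m+C\delta^2+\frac1{\Lambda\theta}\Big)+C\eta\Lambda\theta D.\end{aligned}$$
The factors multiplying $P$ are positive. By (2) and (A.10), their product over any interval of generations is at most $C$. Iterating, with $\eta\Lambda=\Lambda^{-4}$, proves (b). ∎

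### B.3 Descent

All $d$ coordinates are refitted from the same elites. To control the interaction of their errors, we add the elites one at a time.

**A multilinear expansion.** Let $\mathcal H$ be the Hilbert direct sum of the spaces of mean-zero, square-integrable functions of the individual coordinates. For $\rho=(\rho_i)\in\mathcal H$, put
$$\Psi(\rho)=\mathbb E_q\Big[(f-F)\prod_i\big(1+\rho_i(X_i)\big)\Big].$$
If $1+\rho_i$ are the marginal densities of a product law relative to $q$, then $\Psi(\rho)$ is the resulting change in $F$. Moreover, $\nabla\Psi(0)=(\mathbb E[f\mid X_i]-F)_i$.

Independence and (A.3) give $|\Psi(\rho)|\le C\omega e^{\|\rho\|^2/2}$, also for complex $\rho$. Cauchy's estimate for second derivatives therefore gives
$$\|\nabla\Psi(\rho)-\nabla\Psi(0)\|\le C\omega\|\rho\|\qquad(\|\rho\|\le1).\tag{B.2}$$

Define $Y(x)=\sum_{i,a}\eta_a\chi_{ia}(x)\,\chi_{ia}\in\mathcal H$. We claim that, for $\|\rho\|\le1$,
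$$\begin{gathered}\Psi\big(\rho+Y(x)/K\big)-\Psi(\rho)=K^{-1}\langle\nabla\Psi(\rho),Y(x)\rangle+Q(x),\\
\mathbb E_qQ=0,\qquad\|Q\|_{L^2(q)}\le C\omega/K^2.\end{gathered}\tag{B.3}$$

To prove this, expand the product to write $\Psi(\rho+Y(x)/K)=\sum_{S\subseteq\{1,\dots,d\}}K^{-|S|}Q_S(x)$. Each $Q_S$ depends only on $x_S$ and is centered in each of those variables. Hence the $Q_S$ are orthogonal.

The function $\sum_S2^{-|S|/2}Q_S$ is the image of $f-F$ under the tensor product of the one-coordinate operators
$$\varphi\mapsto\mathbb E[\varphi(1+\rho_i)]+2^{-1/2}\sum_a\eta_a\,\mathbb E[\varphi\chi_{ia}]\,\chi_{ia}.$$
The $i$th operator has squared norm at most $1+2\|\rho_i\|_2^2$, because
$$\big(\mathbb E[\varphi(1+\rho_i)]\big)^2\le(1+2\|\rho_i\|_2^2)\big((\mathbb E\varphi)^2+\tfrac12\operatorname{Var}\varphi\big).$$
Thus $\sum_S2^{-|S|}\|Q_S\|_2^2\le C\omega^2$. Retaining the terms with $|S|\ge2$ proves (B.3).

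**The linearized refit.** Put $\rho^j=K^{-1}\sum_{l\le j}Y(X^l)$. If (A.8) holds at index $j$, then
$$\|\rho^j\|^2\le C(D+s\delta^2)=o(1).\tag{B.4}$$

For any fixed $\zeta\in\mathcal H$, the elite law satisfies
$$\mathbb E\langle\zeta,Y\rangle=\sum_{i,a}\eta_a\langle\zeta,\chi_{ia}\rangle w_{ia},\qquad\mathbb E\langle\zeta,Y\rangle^2\le C\sum_{i,a}\eta_a^2\langle\zeta,\chi_{ia}\rangle^2.$$
By (A.4) and (B.3), it also satisfies $|\mathbb EQ|\le C\omega^2/K^2$ and $\mathbb EQ^2\le C\omega^2/K^4$.

Combine these facts with (A.5) and (B.2). Whenever (B.4) holds for $\rho^{j-1}$, the increment $\Psi(\rho^j)-\Psi(\rho^{j-1})$ has conditional mean at most
$$\frac1K\Big(-cD+C\omega^4+C\omega\|\rho^{j-1}\|\sqrt D+\frac{C\omega^2}K\Big)\le\frac{-c'D+Cs\omega^4}K.$$
Its conditional second moment is at most $C(D+s\omega^4)/K^2$.

Center these increments and weight those of generation $r$ by $\theta_{r+1}$. Omit any increment whose preceding index violates (B.4). The resulting martingale has, after $t$ generations, total conditional variance at most
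$$\frac{C\theta_T}K(H_t+\Lambda^{15}s)\le\frac{Cs}{\Lambda^{20}d}(H_t+\Lambda^{15}s).$$
Apply the Dubins–Savage inequality with $a=s$ and $b=\Lambda^{19}d/s$. Except with probability $1/(\Lambda^{19}d)$, for all relevant $t$,
$$\sum_{r<t}\theta_{r+1}\Psi_r(\rho_r^K)\le-cH_t+C\Lambda^{15}s.\tag{B.5}$$

**The Gaussian components.** Let $\tilde q$ have parameters $p_i+\eta(\hat p_i-p_i)$, $\mu_i^+$ and $\sigma_i^+$. Write its marginal densities relative to $q$ as $1+\rho_i^K+e_i$. Then $e_i$ has mean zero and vanishes on the atom.

On the Gaussian component,
$$\rho_i^K=\eta a_0+a_1\xi+\tfrac12\gamma a_2(\xi^2-1).$$
The actual density there is $1+\eta a_0$ times the density of $\mathcal N(b_1,1+\gamma b_2)$ relative to $\mathcal N(0,1)$. Its first-order expansion in $\mathbf a$ is $1+\rho_i^K$. Taylor's formula in Gaussian $L^2$ thus gives $\|e_i\|_2\le C\sqrt{p_i}\,\|\mathbf a\|^2$. By the bounds in A.4,
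$$\|e\|^2\le C(\omega^2D/\eta+P\delta^4)\le C\Lambda^{-8}(D+Pv^2).$$
In particular $\|e\|=o(1)$, by (A.2) and (A.5).

By the Gaussian Poincaré inequality, the variance of $\mathbb E[f\mid X_i]$ on the Gaussian component is at most $\sigma_i^2(g_i^2+L^2\sigma_i^2)$. Together with (B.2), (B.4) and (A.5), this gives
$$\begin{aligned}\Psi(\rho^K+e)-\Psi(\rho^K)&\le C\Big(\sqrt{v\Gamma+Pv^2}+\omega\|\rho^K\|+\omega\|e\|\Big)\|e\|\\&\le o(1)\,(D+Pv^2+s\omega^4).\end{aligned}\tag{B.6}$$

**The remaining mask change.** Passing from $\tilde q$ to $q^+$ adds $\pi_i$ to each open activation probability. By the mean value theorem,
$$F^+-\mathbb E_{\tilde q}f\le\sum_{i\text{ open}}\pi_i|\Delta_i|.$$
Here $\Delta_i$ is the expected change in $f$ from activating coordinate $i$, under a product law with intermediate parameters. Let $\tilde X$ have this law, independently of $X\sim q$.

Its activation probabilities are at most $2p_i$. Also $|\mu_i^+-\mu_i|\le\sigma_i$ and $\sigma_i^+\le2\sigma_i$. Hence $\mathbb E\|\tilde X\|^2\le C$ and, by (A.2), $\mathbb E\|\tilde X-X\|^2\le CP\omega^2$. For open $i$, smoothness and Jensen's inequality give
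$$\begin{gathered}|\Delta_i|\le C\omega\|\partial_if(\tilde X)\|_2+C\omega^2\le C\omega,\\
\|\partial_if(\tilde X)\|_2\le|g_i|+C\omega+\|\partial_if(\tilde X)-\partial_if(X)\|_2.\end{gathered}$$
The squares of the last terms sum to at most $CP\omega^2$. Cauchy–Schwarz yields $\sum_{i\text{ open}}p_i|\Delta_i|\le C(\Gamma+P\omega^2)$. By (B.1), (A.5) and (2),
$$F^+-\mathbb E_{\tilde q}f\le\frac{C\omega D}\eta+C\delta^2(\Gamma+P\omega^2)\le o(1)\,(D+Pv^2+\omega^4).\tag{B.7}$$

**Summation.** Add the weighted sums of (B.6) and (B.7) to (B.5). Part (b) gives
$$\sum_{r<t}\theta_rP_rv_r^2\le C\Lambda^3s+CH_t/\Lambda.$$
Together with (2), this proves (c). ∎

### B.4 Comparison with a sparse vector

By (A.1), $F-f(x)\le\sum_i\ell_i$, where
$$\ell_i=\mathbb E[\partial_if(X)(X_i-x_i)]-\tfrac\alpha4\mathbb E(X_i-x_i)^2.$$

**Fixed coordinates and zeros of $x$.** In either case, Gaussian integration by parts gives
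$$\ell_i\le p_i\big[g_i(\mu_i-x_i)+L\sigma_i^2-\tfrac\alpha4(\mu_i-x_i)^2\big]\le Cp_i(g_i^2+v).$$

**Open coordinates in the support of $x$.** Here
$$\mathbb E[\partial_if(X)X_i]\le p_ig_i^2+C\omega^2,\qquad\mathbb E(X_i-x_i)^2\ge\tfrac12x_i^2-C\omega^2.$$
By (A.6),
$$\ell_i\le p_ig_i^2+C\omega^2+C|x_i|\omega+\frac{x_i}\beta(\log W)'-\frac\alpha8x_i^2.\tag{B.8}$$

The term containing $(\log W)'$ telescopes. Indeed, (A.9) and (2) give
$$\frac{\mu^+}{(\sigma^+)^2}-\frac\mu{\sigma^2}=\frac{b_1-\gamma b_2z}{\sigma(1+\gamma b_2)}=(\log W)'+\frac{\Lambda^3}\sigma\,\mathfrak m+O(\omega).$$
The generations before $t$ in which $i$ is open form an initial segment $0,\dots,t'-1$. One step after an open regular state we still have $|z|\le2\Lambda^3$. Since $\mu_0=0$, summing and applying (A.10) gives
$$\Big|\sum_{r<t'}(\log W_r)'\Big|\le C\sqrt{\Lambda^5\theta_{t'}}+C\sum_{r<t'}\omega_r.$$
We apply (A.10) for every possible $t'$, with increments set to zero after fixation. The exceptional event therefore does not depend on $x$.

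Sum (B.8) and use
$$C|x_i|\omega\le\tfrac\alpha{16}x_i^2+C'\omega^2,\qquad C|x_i|\sqrt{\Lambda^5\theta_{t'}}\le\tfrac\alpha{16}x_i^2(\theta_0+t')+C'\Lambda^5.$$
The terms proportional to $t'x_i^2$ cancel, leaving
$$\sum_{r<t'}\ell_{i,r}\le\sum_{r<t'}p_{i,r}g_{i,r}^2+C\Lambda^8+\tfrac\alpha{16}\theta_0x_i^2.$$

**Summation.** Combining the two cases,
$$\sum_{r<t}(F_r-f(x))\le C\sum_{r<t}(\Gamma_r+P_rv_r)+C\Lambda^8\|x\|_0+\tfrac\alpha{16}\theta_0\|x\|^2.$$
By (A.5), $\sum_{r<t}\Gamma_r\le CH_t/\Lambda+C\Lambda^{14}$. By (b), $\sum_{r<t}P_rv_r\le C\Lambda^2s+CH_t/\Lambda^2$. This proves (d). ∎

## Appendix C: Proof of Theorem 4.3

**The hard family.** Fix a smooth radial function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Its gradient and Hessian can be bounded in norm independently of $d$. For $\|b\|\le\sqrt k\,\Delta$, put
$$f_b(x)=\tfrac12\|x\|^2-\psi(x/r)\langle b,x\rangle,\qquad r=C_2\sqrt k\,\Delta,\qquad\Delta^2=\frac1{8C_2}\sqrt{\frac d{kn}}.$$

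For a large absolute constant $C_2$, the Hessian of the second term has norm at most $1/2$. The minimizer of $f_b$ is then $b$, and $f_b(x)-f_b(b)\ge\|x-b\|^2/4$. Since $n\ge kd$, we have $\|b\|\le1$.

Choose $k$ disjoint blocks of $l=\lfloor d/k\rfloor$ coordinates, and set $b=0$ outside them. Independently in each block, let $b$ be zero with probability $1/2$. Otherwise, give one uniformly chosen coordinate of the block the value $\pm\Delta$, with a uniform sign. Then $f_b\in\mathcal F_k$.

**Information per coordinate.** Let $x^1,\dots,x^n$ be the queries. For a coordinate $i$ in a block, define
$$E_i=\mathbb E\Big[\sum_{j\le n}\psi(x^j/r)^2(x_i^j)^2\ \Big|\ b\text{ vanishes on the block of }i\Big].$$
Each conditioning event has probability $1/2$, so $\sum_iE_i\le8nr^2$.

Let $\mathbb P_i^0$ and $\mathbb P_i^\pm$ be the laws of the transcript and output when this block is zero and when $b_i=\pm\Delta$. Conditioning on the other blocks and using the chain rule gives $\mathrm{KL}(\mathbb P_i^0\,\|\,\mathbb P_i^\pm)\le\Delta^2E_i/2$. By Pinsker's inequality,
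$$\mathrm{TV}(\mathbb P_i^+,\mathbb P_i^-)\le\Delta\sqrt{E_i}.$$

**The estimation error.** Each event $b_i=\pm\Delta$ has probability $1/(4l)$, and a wrong sign costs at least $\Delta^2$ in squared error. By Cauchy–Schwarz and $kl\ge d/2$, every estimator satisfies
$$\mathbb E\|\hat x-b\|^2\ge\frac{\Delta^2}{4l}\sum_i\big(1-\Delta\sqrt{E_i}\big)\ge\frac{k\Delta^2}4\Big(1-4\Delta r\sqrt{n/d}\Big)=\frac{k\Delta^2}8.$$

Apply this to the projection of $\hat x$ onto the ball of radius $\sqrt k\,\Delta$. Projection does not increase the error, and it bounds the squared error by $4k\Delta^2$. Hence
$$\Pr\big(\|\hat x-b\|^2\ge k\Delta^2/16\big)\ge1/64.$$
Some fixed $b$ satisfies the same inequality. Since $k\Delta^2=\sqrt{kd/n}/(8C_2)$, the first assertion follows.

**Rotation-equivariant algorithms.** Apply the first assertion with $k=d$. Rotate the resulting objective so that its minimizer lies on the first coordinate axis. The rotated objective belongs to $\mathcal F_1$, and equivariance leaves the distribution of the optimization error unchanged. ∎
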